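\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\intuition}[1]{\par\noindent\textit{Intuition.} #1\par\medskip}

\title{When Is It Controlled? Exact FDR Guarantees for Benjamini--Hochberg on Padded Weighted Conformal p-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

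\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, the Benjamini--Hochberg (BH) procedure on weighted conformal p-values can exceed its target false
discovery rate (FDR) $q$ by an amount of order $n^{-1/2}$, where $n$ is the calibration size. Which shifts cause this? We
show that the direction of the shift decides. Call a shift \emph{aligned} if the weights of the test units scoring below
a cutoff become stochastically larger as the cutoff is lowered. Suppose the weights lie in $[1,B]$, and replace the test
unit's own weight in each p-value by the constant $2B-1$, which we call a \emph{pad}. Then, under every aligned shift, BH
has $\FDR\le q$ for every $n$, every number $m$ of test units and every $q$. For continuous scores, the unmodified p-values
give $\FDR\le q+5Bm/n$ under the same shifts. Alignment is also necessary, for continuous residual-type scores and thresholds
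that may depend on the unit's own outcome. If it fails, a two-valued monotone transformation of the weights, with the test
law held fixed, has an excess of order $n^{-1/2}$ that no pad of size $o(\sqrt n)$ removes. Finally, we prove an exact
inequality for every known shift, bounded or not: with the largest observed weight as the pad,
$\int_0^\alpha\FDR(q)\,dq\le\alpha^2/2$ for all $\alpha\le1$. So padded BH, run at a suitably randomised level with mean $q$,
controls the FDR at $q$ under any known covariate shift.
\end{abstract}

\section{Introduction}

Conformal selection has a short recipe. Rank each test score among the calibration scores, turn the ranks into p-values,
and run the Benjamini--Hochberg (BH) procedure \citep{bh}. For exchangeable data this controls the false discovery rate
(FDR) at every sample size \citep{bates,jc23}. When the test covariates follow a law $Q$ other than the calibration law
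$P$, the ranks are weighted by $w\propto dQ/dP$ \citep{tibs,jc26}, and \citet{jc26} left open whether BH keeps its guarantee.

\citet{lim} showed that it does not. With $n$ calibration points, $m$ test units, level $q$ and weights in $[1,B]$, he
bounded the relative excess $\FDR/q-1$ by a quantity of order $\sqrt{Bm/(nq)}$, when that is small, and found fixed
distributions whose excess is of order $n^{-1/2}$. Those results describe the worst shift. A user has one particular shift,
often with $m$ comparable to $n$, and needs to know whether that shift is one of the bad ones. Is there a broad class of
shifts under which BH keeps an exact guarantee? And what remains of the guarantee outside that class?

\paragraph{Contributions.} We answer both questions. Our exact results use \emph{padded} p-values, in which the test unit's
own weight is replaced by a number $b$ common to all units. Small scores are the significant ones, and a shift is
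\emph{aligned} if large weights go with small scores in the sense of Definition~\ref{def:aligned}.
\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=2pt]
\item \emph{Under an aligned shift, padded BH controls the FDR exactly} (Theorem~\ref{thm:exact}). The pad $b=2B-1$ gives
$\FDR\le q$ for all $n$, $m$ and $q$, however the non-null units are arranged. At $B=1$ this is the known unweighted
theorem. Under a stronger form of alignment, which includes Gaussian models, the weights may be unbounded and $b$ is twice
the largest observed weight.
\item \emph{Without the pad, alignment removes the square root} (Theorem~\ref{thm:linear}). For continuous scores, the
unmodified p-values have $\FDR/q-1\le5Bm/(nq)$.
\item \emph{Alignment is the right condition} (Theorem~\ref{thm:first} and Corollary~\ref{cor:iff}). Here the weights are
bounded, the score is continuous and of residual type, and thresholds may depend on the unit's own outcome. A shift
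admits an excess of order $n^{-1/2}$ if and only if the mean test weight below a score cutoff increases somewhere as the
cutoff rises. So, for a fixed test law, alignment is necessary and sufficient for (1) to hold under every bounded
non-decreasing transformation of the weights. For two-valued weights it is necessary and sufficient for the given shift.
\item \emph{Under every shift, padded BH controls the FDR on average over the level} (Theorem~\ref{thm:area}). With the
largest observed weight as the pad, the area under $q\mapsto\FDR(q)$ on $[0,\alpha]$ is at most the area under the
diagonal. More generally, $\gamma$ times that pad and a random level of relative spread about $1/\gamma$ give exact control
at the mean level. For the unmodified p-values with weights in $[1,B]$, the positive part of the relative excess integrates
to at most $0.65\,Bm/n$ (Proposition~\ref{prop:total}).
\end{enumerate}

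\paragraph{How much does the pad cost?} In the absence of ties, the pad $2B-1$ raises each p-value by less than $2B/n$. This
does not depend on $m$, and the level is not lowered. The level deflation of \citet{lim}, which covers all bounded shifts,
is mild only when $m\ll nq/B$. Some change to the p-values is needed for exact control: the first counterexample of
\citet{lim} has a weight that decreases in the score, so its shift is aligned.

\paragraph{Mechanisms and techniques.} Think of BH as lowering a score cutoff until it can stop. It keeps going when the
calibration weight below the cutoff is unusually large. Without weights, that surplus is on average spread evenly over the
range below the cutoff, which gives the familiar backward martingale. With weights, the surplus tends to sit where the
heavy points are. If they lie deeper in the tail, BH carries the surplus along and is conservative. If they lie just below
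the cutoff, BH leaves the surplus behind and is liberal. Our proof makes the first half of this exact by exchanging the test
point with one calibration point. Theorem~\ref{thm:area} rests on a different observation. Integrating over the level turns
the BH cutoff into a variable with an explicit density, and the support of that density shrinks as the test weight decreases.

Theorem~\ref{thm:first} is asymptotic in $n$ at fixed $m$. All our other bounds hold in finite samples, and none relies on
computation.

\paragraph{Outline.} Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:aligned} treats aligned shifts,
Section~\ref{sec:converse} gives the converse, and Section~\ref{sec:all} treats arbitrary shifts. Sections~\ref{sec:practice}
and~\ref{sec:open} cover practice and open problems. The appendices contain the proofs.

\subsection{Related work}

\paragraph{Multiple testing under dependence.} BH is valid under positive regression dependence, and under arbitrary
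dependence after a harmonic correction \citep{by}. \citet{lz} find its exact worst case when the p-values are independent
given a shared variable, a class that contains weighted conformal outlier p-values. Viewing BH as a backward stopping rule
is due to \citet{sts}. Versions with a ``$+1$'' correction, which our pad generalises, appear in \citet{bc} and \citet{mr}.
\citet{xr} use one uniform variable to enlarge the rejection sets of procedures that are already valid. In
Theorem~\ref{thm:area}, the randomisation is what makes the procedure valid.

\paragraph{Selection under covariate shift.} Exact control is available from procedures other than BH. Weighted
conformalized selection \citep{jc26} computes a cutoff for each unit and then prunes the selected set, and \citet{lr} build
e-values from unit-specific cutoffs. We condition on the unordered calibration and test points as in \citet{tibs} and
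\citet{jc26}.

\paragraph{The closest work.} The first-order excess, and the construction in which non-null units share a threshold, are due
to \citet{lim}. He computes the $n^{-1/2}$ coefficient for one heavy atom and certifies its sign by computer.
Theorem~\ref{thm:first} identifies what determines the sign for a general bounded shift. Proposition~\ref{prop:total} starts
from the perturbation bound behind his envelope theorem. \citet[\S2.2]{jc26} observe that positive dependence tends to fail
when weights and scores are negatively correlated. For the FDR, that turns out to be the safe direction. We know of no earlier
exact guarantee for BH, padded or not, under a general condition of this kind.

\section{Setting and two reductions}\label{sec:setting}

\paragraph{Data and p-values.} The calibration points $(X_i,Y_i)$, $i\le n$, are i.i.d.\ from $P$, and $D$ denotes this sample.
The test tuples $(X_{n+j},Y_{n+j},c_{n+j})$, $j\le m$, are i.i.d.\ and independent of $D$, with $(X_{n+j},Y_{n+j})\sim Q$.
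Here $dQ/dP=w(X)/\E_Pw$ for a known $w>0$ with $\E_Pw<\infty$. Unit $j$ is null if $Y_{n+j}\le c_{n+j}$. As in \citet{jc26} and
\citet{lim}, the threshold $c_{n+j}$ may depend on the unit's own data.

The score $V(x,y)$ is non-decreasing in $y$. We call it \emph{continuous} if $V:=V(X,Y)$ has no atoms. We call it
\emph{regular} if, in addition, each $V(x,\cdot)$ is an increasing bijection of $\R$, as the residual $y-\hat\mu(x)$ is. Put
\[
V_i:=V(X_i,Y_i),\quad \hat V_j:=V(X_{n+j},c_{n+j}),\quad w_i:=w(X_i),\quad
S(v):=\sum_{i\le n}w_i\one\{V_i\le v\},\quad W:=\sum_{i\le n}w_i,
\]
and let $\hat B:=\max_{i\le n+m}w_i$ be the largest observed weight. With independent uniform variables $U_j$, the
\emph{standard} p-value \citep[eq.~(4)]{jc26} is
\[
p_j=\frac{S(\hat V_j-)+U_j\big(w_{n+j}+S(\hat V_j)-S(\hat V_j-)\big)}{W+w_{n+j}} .
\]
The \emph{padded} p-value with pad $b>0$ is
\[
\hat p_b(\hat V_j),\qquad\text{where}\qquad \hat p_b(v):=\frac{S(v)+b}{W+b}.
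\]
It is at least $p_j$ whenever $b\ge w_{n+j}$. Replacing $\hat V_j$ by the true score $V_{n+j}$ gives the \emph{oracle}
versions $p_j^*$ and $\hat p_b(V_{n+j})$. A null unit has $V_{n+j}\le\hat V_j$, so its oracle p-value is at most its reported one.

BH at level $q\in(0,1)$ compares the sorted p-values with $t_k:=qk/m$, and rejects up to the last $k$ at which the $k$-th
smallest is at most $t_k$. We use two known reductions. The first is deterministic; for a proof see
\citet[Appendix~E]{lim}.

\begin{lemma}[Leave one out]\label{lem:loo}
Given real numbers $p_1,\dots,p_m$ and an index $j$, call $k\in\{1,\dots,m\}$ \emph{feasible} if
$1+\#\{\ell\ne j:p_\ell\le t_k\}\ge k$. Let $R_j$ be the largest feasible $k$, and $T_j:=qR_j/m$. Then BH rejects $j$ if and
only if $p_j\le T_j$, and in that case it makes $R_j$ rejections. So, for either kind of p-value,
\[
\FDR=\frac qm\sum_{j=1}^m\E\Big[\frac{\one\{j\text{ null},\ p_j\le T_j\}}{T_j}\Big].
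\]
\end{lemma}

\begin{lemma}[Weighted exchangeability; \citealp{tibs}]\label{lem:we}
Given the other test units and the multiset formed by the calibration points and test point $j$, the test point is element
$i$ of the multiset with probability proportional to its weight $w_i$. Under this conditioning $p_j^*$ is uniform on $[0,1]$.
Given the multiset formed with two test points, they are the ordered pair $(i,l)$, $i\ne l$, with probability proportional
to $w_iw_l$.
\end{lemma}

The selection probabilities hold because the joint law has density proportional to the product of the test weights with
respect to a power of $P$, which is exchangeable. \citet[Appendices~A and~E]{lim} writes out the treatment of ties.

\section{Aligned shifts: exact control}\label{sec:aligned}

Let $\bar v\in(-\infty,\infty]$ be a constant with $\hat V_j\le\bar v$ almost surely. The choice $\bar v=\infty$ is always
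allowed, and a smaller one weakens the following conditions.

\begin{definition}\label{def:aligned}
The shift is \emph{aligned} if, for every $a$,
\[
v\mapsto Q\big(w(X)>a\mid V\le v\big)\quad\text{is non-increasing on }\{v\le\bar v:Q(V\le v)>0\}.
\]
It is \emph{strongly aligned} if a version of $K_a(v):=Q(V\le v\mid w(X)=a)$ satisfies
$K_a(u)K_{a'}(v)\ge K_{a'}(u)K_a(v)$ for all $a\ge a'$ and $u<v\le\bar v$.
\end{definition}

Alignment is the negative counterpart of the left-tail dependence of \citet{ep}. Strong alignment implies it
(Appendix~\ref{app:aligned}). Neither condition requires the weight to be a function of the score.

\begin{example}\label{ex:aligned}
The following shifts are strongly aligned.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item \emph{Tilting towards good predictions.} Take $c\equiv0$, a predictor $\hat\mu$ with values in $[0,1]$, and the clipped
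score $V(x,y)=2\cdot\one\{y>0\}-\hat\mu(x)$ \citep{jc23}, so that $\bar v=0$. Let $w$ be any non-decreasing function of $\hat\mu$,
such as $e^{\lambda\hat\mu}$ with $\lambda\ge0$. On $\{V\le0\}$ a heavier point then has a smaller score, so
$K_{a'}(u)(K_a(v)-K_a(u))=0$ for $a>a'$, which gives the condition. Nothing is assumed about the law of $(X,Y)$ or the quality
of $\hat\mu$.
\item \emph{Pivotal scores.} If $V$ is independent of $w(X)$, the condition holds with equality.
\item \emph{Gaussian models.} If $(\log w(X),V)$ is jointly Gaussian with non-positive covariance, the condition follows from
the log-concavity of the normal distribution function.
\end{enumerate}
\end{example}

\begin{theorem}[Exact control]\label{thm:exact}
Suppose that either
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item the shift is aligned, $1\le w\le B$, and $b$ is a constant with $b\ge2B-1$; or
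\item the shift is strongly aligned and $b=2\hat B$.
\end{enumerate}
Then BH on the padded p-values has $\FDR\le q$ for every $n$, $m$ and $q$. Ties and shared thresholds are allowed.
\end{theorem}

\intuition{Lower the cutoff from $v$ to $u$. The test point can gain only if it lies below $u$ and a calibration point lies in
$(u,v]$. It loses if the two points trade places. Under alignment the lower point tends to be the heavier one. So the losing
arrangement has more calibration weight below $v$, and BH is more likely to take the step in that arrangement. The pad pays for
the change in the denominators.}

The same argument applies to the standard p-values, except for units that fall within $2B/n$ of the cutoff.

\begin{theorem}[Standard p-values]\label{thm:linear}
If the shift is aligned, $1\le w\le B$ and the score is continuous, then BH on the standard p-values has
\[
\FDR\le q+\frac{5Bm}{n}\qquad\text{for every $n$, $m$ and $q$.}
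\]
\end{theorem}

\begin{remark}[Outlier detection]
The proof of Theorem~\ref{thm:exact} bounds each null unit's contribution by $q/m$, whatever the values of the other test
units. So with independent observations, $m_0$ inliers from $Q$, arbitrary outliers and $\bar v=\infty$, it gives $\FDR\le qm_0/m$.
\end{remark}

\section{The converse: when the excess is of order $n^{-1/2}$}\label{sec:converse}

In this section the score is regular and the thresholds are unrestricted, so $\bar v=\infty$. Let $F$ be the distribution
function of $V$ under $Q$. The \emph{weight profile} of the shift is
\[
\bar w(t):=\E_Q\big[w(X)\mid F(V)\le t\big],\qquad 0<t\le1 .
\]
It is continuous when $w$ is bounded, and non-increasing when the shift is aligned.

\begin{theorem}[First-order criterion]\label{thm:first}
Fix $P$ and $Q$ with $1\le w\le B$, and a regular score. Run BH on the standard p-values, or on padded p-values with
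deterministic pads $b_n=o(\sqrt n)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item If $\bar w$ is non-increasing, then for each fixed $m$ and $q$ we have $\FDR\le q+o(n^{-1/2})$ as $n\to\infty$, uniformly
over all laws of the thresholds.
\item If $\bar w(s)<\bar w(q)$ for some $0<s<q<1$, then there are a number $m$ and a threshold rule $c=c(X,Y)$, neither depending
on $n$, for which $\sqrt n\,(\FDR-q)$ has a strictly positive limit at level $q$.
\end{enumerate}
\end{theorem}

\intuition{Suppose the calibration draw decides whether BH stops at $t$ or falls back to $s<t$. The excess is proportional to
the covariance between the relative error of the p-values at $t$ and the difference of the relative errors at $t$ and $s$.
That covariance is a positive multiple of $\bar w(t)-\bar w(s)$.}

The fixed distributions of \citet{lim} place a heavy cell above a range of light scores, so their profile rises. Combining the
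three theorems gives the characterisation.

\begin{corollary}[Characterisation]\label{cor:iff}
Fix $Q$, a regular score, a real feature $\phi(X)$ and $B>1$. Consider all shifts $w=\psi\circ\phi$ with $\psi:\R\to[1,B]$
non-decreasing, and $dP\propto dQ/w$. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For every $a$, $Q(\phi(X)>a\mid V\le v)$ is non-increasing in $v$.
\item For each such shift, BH with pad $2B-1$ has $\FDR\le q$ for all $n$, $m$, $q$ and thresholds.
\item For each such shift, the same holds for some deterministic pads $b_n=o(\sqrt n)$.
\item For each such shift, BH on the standard p-values has $\FDR\le q+5Bm/n$ for all $n$, $m$, $q$ and thresholds.
\end{enumerate}
For a single shift whose weights take only the values $1$ and $B$, the property in each of (b)--(d) is equivalent to alignment.
\end{corollary}

So for a two-valued shift there is no intermediate case. Either the constant pad $2B-1$ is enough, or no pad of order smaller
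than $\sqrt n$ is.

\section{Arbitrary shifts: control on average over the level}\label{sec:all}

The failure in Theorem~\ref{thm:first}(ii) occurs at a level tuned to the thresholds. The next result shows that, for padded BH,
any excess at one level is paid for at smaller levels. Write $\FDR(q)$ for the FDR of BH at level $q$, with $n$, $m$ and the law of
the data held fixed.

\begin{theorem}[Area inequality]\label{thm:area}
Let the shift be arbitrary, let $\gamma\ge1$, and use the pad $b=\gamma\hat B$. For every $n$, $m$ and $\alpha\in(0,1]$,
\[
\int_0^\alpha\FDR(q)\,q^{\gamma-1}\,dq\;\le\;\int_0^\alpha q^{\gamma}\,dq .
\]
In particular, $\int_0^\alpha\FDR(q)\,dq\le\alpha^2/2$ when $b=\hat B$. If $q\le\gamma/(\gamma+1)$ and $U$ is uniform on $(0,1)$
and independent of the data, then BH with pad $\gamma\hat B$ at the level
\[
\Big(1+\frac1\gamma\Big)\,q\,U^{1/\gamma},
\]
whose mean is $q$, has FDR at most $q$.
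\end{theorem}

\intuition{Fix the unordered points. BH can fail because its cutoff depends on which of them is the test point. As the level
varies, the cutoff sweeps out a set of positions and jumps over the rest. A lighter test point leaves more weight in the
calibration set, and this can only make the cutoff skip more positions. So, once we integrate over the level, every candidate test
point can be compared with one common reference.}

For the standard p-values a weaker statement holds, with an error that is linear in $Bm/n$.

\begin{proposition}[Total excess]\label{prop:total}
For every shift with $1\le w\le B$, BH on the standard p-values satisfies
\[
\int_0^1\Big(\frac{\FDR(q)}q-1\Big)^{+}dq\;\le\;\Big(\frac{\pi^2}6-1\Big)\frac{Bm}{n+1}.
\]
\end{proposition}

By Markov's inequality, the levels at which the relative excess reaches $\epsilon\sqrt{Bm/n}$ have Lebesgue measure at most
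$0.65\,\epsilon^{-1}\sqrt{Bm/n}$. So when $Bm/n$ is small, no distribution shows the square-root rate on more than a small set of
levels.

\section{What a practitioner can do}\label{sec:practice}

\paragraph{If the shift is aligned.} Use the pad $2B-1$ and run BH at level $q$. In the setting of Example~\ref{ex:aligned}(a),
alignment can be read off from $w$ and $\hat\mu$ without any data. At $n=10^5$, $m=100$, $B=2$ and $q=0.1$, the deflation of
\citet{lim} lowers the level to $0.077$. Our pad keeps the level at $0.1$ and, without ties, adds at most $3\times10^{-5}$ to each
p-value. The same pad works for $m=10^8$.

\paragraph{If the direction is unknown.} Theorem~\ref{thm:area} needs one run of BH and no pruning, and it always selects the units
with the smallest scores. The random level has standard deviation $q/\sqrt{\gamma(\gamma+2)}$. In the example above, $\gamma=10$
gives a standard deviation of about $0.009$ and adds at most $2\times10^{-4}$ to each p-value. The guarantee averages over $U$, so
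$U$ must be drawn only once.

\paragraph{If a few weights are extreme.} A common pad charges every unit for the largest weight. Weighted conformalized
selection \citep{jc26} keeps each unit's own weight and may then select more. We make no claim about relative power.

\section{Discussion and open problems}\label{sec:open}

Padded BH keeps its exact guarantee at every level under aligned shifts, and on average over levels under all shifts. We leave
three questions open.

\paragraph{A single shift with many weight values.} A non-increasing profile is necessary for a constant pad to work, and alignment
is sufficient. The two conditions agree for two-valued weights. We do not know whether a non-increasing profile alone is sufficient.

\paragraph{The size of the pad.} We do not know whether $2B-1$ can be replaced by $B$ in Theorem~\ref{thm:exact}(i).

\paragraph{Estimated weights.} All our results take $w$ as known. It would be useful to know whether alignment also limits the effect
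of estimating it.

\appendix

\section{Proofs for aligned shifts}\label{app:aligned}

Fix a test unit $j$ and condition throughout on the other test units, including their variables $U_\ell$. They are independent of
$D$ and of unit $j$. Write $V_0:=V_{n+j}$ and $T:=T_j$.

\subsection{The key inequality}

\begin{proposition}\label{prop:key}
Assume (i) or (ii) of Theorem~\ref{thm:exact}, and compute $T$ from the padded p-values of the other units. Then
\begin{equation}\label{eq:key}
\E\Big[\frac{\one\{V_0\le\bar v,\ \hat p_b(V_0)\le T\}}{T}\Big]\le1 .
\end{equation}
Under (i), this also holds if $T$ is computed from their standard p-values.
\end{proposition}

\begin{proof}
Put $M_v:=\one\{V_0\le v\}/\hat p_b(v)$. In both cases $b$ is at least every observed weight, so $0\le M_v\le(W+b)/b\le n+1$.

\emph{Step 1 ($\E M_v\le1$).} Condition on the multiset of the calibration points and the test point, which fixes $b$. Let $\Sigma$
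be its total weight and $\sigma$ the weight of its elements with score at most $v$. If the test point is such an element $i$, then
\[
\hat p_b(v)=\frac{\sigma+b-w_i}{\Sigma+b-w_i}\ge\frac\sigma\Sigma .
\]
By Lemma~\ref{lem:we} the test point is such an element with probability $\sigma/\Sigma$. Hence $\E M_v\le1$.

\emph{Step 2 (continuing is an increasing event).} Fix $v$ and let $H:=(W+b)\one\{T<\hat p_b(v)\}$. We claim that $H=h(S(v))$, where
$h:[0,\infty)\to[0,\infty)$ is non-decreasing and depends only on $b$, the other test units and the calibration points with score
above $v$.

We have $T\ge\hat p_b(v)$ if and only if some $k$ with $t_k\ge\hat p_b(v)$ is feasible. A unit $\ell$ with $\hat V_\ell\le v$ has
p-value at most $\hat p_b(\hat V_\ell)\le\hat p_b(v)$, so it is counted at every such $k$. The p-value of a unit with
$\hat V_\ell>v$, standard or padded, has the form
\[
\frac{S(v)+x}{S(v)+y},\qquad 0\le x\le y,\quad y>0,
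\]
where $x$ and $y$ depend only on the data listed in the claim. The same is true of $\hat p_b(v)$. These ratios are non-decreasing in
$S(v)$. So $\one\{T<\hat p_b(v)\}$ is a non-decreasing function of $S(v)$, and so is $W+b$. This proves the claim.

\emph{Step 3 (exchanging two points).} Steps 3 and 4 show that, for $u<v\le\bar v$,
\begin{equation}\label{eq:step}
\E\big[(M_u-M_v)\one\{T<\hat p_b(v)\}\big]\le0 .
\end{equation}
Let $I:=(-\infty,u]$ and $I':=(u,v]$. The variable inside the expectation equals
\[
\frac{H\,\one\{V_0\in I\}\sum_{i=1}^nw_i\one\{V_i\in I'\}}{(S(u)+b)(S(v)+b)}-\frac{H\,\one\{V_0\in I'\}}{S(v)+b}.
\]
Since $P$ and $Q$ have the same null sets, the first term vanishes almost surely if $Q(V\in I)=0$ or $Q(V\in I')=0$. So assume both
are positive. Multiply the subtracted term by $\sum_{i\ge1:\,V_i\in I}w_i/S(u)$, which is $1$ unless the sum is empty. This can only
increase the difference. By symmetry of the calibration points, the left side of \eqref{eq:step} is then at most $n(G_+-G_-)$, where
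\[
G_+:=\E\Big[\frac{H\,w_1\one\{V_0\in I,\ V_1\in I'\}}{(S(u)+b)(S(v)+b)}\Big],\qquad
G_-:=\E\Big[\frac{H\,w_1\one\{V_0\in I',\ V_1\in I\}}{S(u)\,(S(v)+b)}\Big].
\]
Both integrands are taken to be zero off the indicated events, and both are bounded by $n+1$.

Condition on calibration points $2,\dots,n$. Let $s_1\le s$ be their total weights with score at most $u$ and at most $v$. The factor
$w_1$ changes the law of point $1$ from $P$ to $Q$, which is the law of the test point. Let $A$ and $A'$ be independent, distributed
as $w(X)$ under $Q(\cdot\mid V\in I)$ and $Q(\cdot\mid V\in I')$. In $G_+$ the test point has weight $A$ and point $1$ has weight $A'$.
In $G_-$ the roles are reversed. So, with $C:=\E_Pw\cdot Q(V\in I)\,Q(V\in I')$, the conditional values of $G_+$ and $G_-$ are
$C\,\E f(A')$ and $C\,\E g(A)$, where
\[
f(a):=\frac{h(s+a)}{(s_1+b)(s+a+b)},\qquad g(a):=\frac{h(s+a)}{(s_1+a)(s+a+b)} .
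\]
In case (i), $f$ and $g$ are fixed functions. In case (ii) they depend on $(A,A')$ only through $b$, which is a symmetric function
of $(A,A')$.

\emph{Step 4 (comparison).} We have the identity
\[
(s_1+b)(s+a'+b)-(s_1+a)(s+a+b)=(b-a)(s+a'+b)-(a-a')(s_1+a).
\]
If $0\le a-a'\le b-a$, the right side is non-negative, because $s+a'+b\ge s_1+a$. As $h$ is non-negative and non-decreasing,
\begin{equation}\label{eq:fg}
f(a')\le g(a)\qquad\text{whenever } 0<a'\le a\text{ and }b\ge2a-a'.
\end{equation}

In case (i), $Q(w>a\mid V\le v)$ is a convex combination of $\PP(A>a)$ and $\PP(A'>a)$ with positive coefficients. By alignment it is
at most $\PP(A>a)$. So $A'$ is stochastically smaller than $A$. Only the marginal laws enter $\E f(A')$ and $\E g(A)$, so we may couple
the variables to have $A'\le A$. Since $2A-A'\le2B-1\le b$, \eqref{eq:fg} gives $\E f(A')\le\E g(A)$.

In case (ii), let $\mu$ be the law of $w(X)$ under $Q$. With respect to $\mu\otimes\mu$, the pair $(A,A')$ has density
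$\rho(a,a')\propto K_a(u)\big(K_{a'}(v)-K_{a'}(u)\big)$. Strong alignment says that $\rho(a,a')\ge\rho(a',a)$ for $a\ge a'$. (This makes
$A'$ stochastically smaller than $A$, so it implies alignment.) For $a>a'$, the outcomes $(a,a')$ and $(a',a)$ have the same pad
$b\ge2a$, and hence the same $f$ and $g$. Writing $\rho:=\rho(a,a')$ and $\rho':=\rho(a',a)$, their joint contribution to
$\E[g(A)-f(A')]$ is
\[
\rho\,[g(a)-f(a')]+\rho'[g(a')-f(a)]=(\rho-\rho')[g(a)-f(a')]+\rho'[g(a)-f(a)]+\rho'[g(a')-f(a')].
\]
Each bracket on the right is non-negative by \eqref{eq:fg}, as is the contribution of the diagonal $a=a'$. So $G_+\le G_-$ in both
cases, and \eqref{eq:step} follows.

\emph{Step 5 (telescoping).} Take a finite grid $v_1<\dots<v_r=\bar v$. Put $v_0:=-\infty$ and $M_{v_0}:=0$. Let $\tau$ be the largest
$v_i$, $i\ge1$, with $\hat p_b(v_i)\le T$, and $\tau:=v_0$ if there is none. Since $\hat p_b$ is non-decreasing, $\tau<v_i$ if and only
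if $T<\hat p_b(v_i)$. Hence
\[
\frac{\one\{V_0\le\tau\}}T\le M_\tau=M_{v_r}+\sum_{i=1}^r(M_{v_{i-1}}-M_{v_i})\one\{T<\hat p_b(v_i)\}.
\]
The term $i=1$ is non-positive. By Step 1 and \eqref{eq:step}, the right side has expectation at most $1$. Now let the grids increase
to the set consisting of $\bar v$ and all rationals below it. The function $\hat p_b$ is a right-continuous step function, so
$\one\{V_0\le\tau\}$ increases to $\one\{V_0\le\bar v,\ \hat p_b(V_0)\le T\}$. Monotone convergence gives \eqref{eq:key}.
\end{proof}

\subsection{The two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If unit $j$ is null and rejected, then $V_0\le\hat V_j\le\bar v$ and $\hat p_b(V_0)\le\hat p_b(\hat V_j)\le T$. By
Proposition~\ref{prop:key}, each expectation in Lemma~\ref{lem:loo} is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\kappa:=B/n$ and $b:=2B$. We may assume $\kappa<1/5$, since otherwise the bound exceeds $1$.

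\emph{Step 1 (a boundary strip).} There are almost surely no ties, so $p_j^*\ge S(V_0)/(W+b)\ge\hat p_b(V_0)-2\kappa$. A rejected null
unit has $V_0\le\bar v$ and $p_j^*\le T$. So either the event in \eqref{eq:key} occurs, or $p_j^*\in[T-2\kappa,T]$. Let
$J_k:=[t_k-2\kappa,t_k]\cap[0,1]$ and $\eta_k:=\PP(p_j^*\in J_k\mid D)$. Given $D$, the variables $p_j^*$ and $T$ are independent.
Lemma~\ref{lem:loo} and Proposition~\ref{prop:key} therefore give
\begin{equation}\label{eq:strip}
\frac{\FDR}q\le1+\E\max_{k\le m}\frac{\eta_k}{t_k}\le1+\Big(\sum_{k=1}^m\frac{\E\eta_k^2}{t_k^2}\Big)^{1/2}.
\end{equation}

\emph{Step 2 (second moments).} The quantity $\E\eta_k^2$ is the probability that two fresh test points from $Q$ have oracle p-values
$p_1^*,p_2^*\in J_k$. Condition on the multiset of the $n+2$ points, and let $\omega_i\le\kappa$ be their shares of the total weight.
By Lemma~\ref{lem:we}, the test points are $(i,l)$ with probability
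$\omega_i\omega_l/(1-\sum_e\omega_e^2)\le\omega_i\omega_l/(1-\kappa)$. In that case put
\[
z_1:=\sum_{e:V_e<V_i}\omega_e+U_1\omega_i,\qquad z_2:=\sum_{e:V_e<V_l}\omega_e+U_2\omega_l .
\]
The pair $(z_1,z_2)$ is then uniform on a rectangle of area $\omega_i\omega_l$, and these rectangles do not overlap. So $(z_1,z_2)$ has
density at most $1/(1-\kappa)$.

Also $z_1=(1-\omega_l)p_1^*+\omega_l\one\{V_l<V_i\}$. If $J_k=[x,y]$, then $p_1^*\in J_k$ forces
$z_1\in[(1-\kappa)x,\ (1-\kappa)y+\kappa]$, an interval of length at most $3\kappa$. The same holds for $z_2$. Hence
$\E\eta_k^2\le9\kappa^2/(1-\kappa)$, and \eqref{eq:strip} gives
\[
\frac{\FDR}q-1\le\frac{3}{\sqrt{4/5}}\cdot\frac{\pi}{\sqrt6}\cdot\frac{\kappa m}q\le\frac{5\kappa m}{q}.\qedhere
\]
\end{proof}

\section{Proofs for the converse}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Under $Q$ the variable $F(V)$ is uniform. Put
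\[
\hat F(t):=\frac1W\sum_{i\le n}w_i\one\{F(V_i)\le t\},\qquad \Delta_n(t):=\sqrt n\,\big(\hat F(t)-t\big).
\]
Almost surely, the p-value attached to a score $v$ is within $\delta_n$ of $\hat F(F(v))$. Here $\delta_n=B/n$ for standard p-values and
$\delta_n=b_n/n$ for padded ones, so $\delta_n=o(n^{-1/2})$.

\emph{Step 1 (the Gaussian limit).} The functions $w\cdot(\one\{F(V)\le t\}-t)$, $t\in[0,1]$, are centred under $P$, uniformly bounded,
and have polynomial uniform covering numbers. Also $W\ge n$ and $W/n\to\E_Pw$. By Donsker's theorem and the maximal inequality for such
classes \citep[Theorems~2.5.2 and~2.14.1]{vw}, $\sup_n\E\|\Delta_n\|_\infty^2<\infty$, and $\Delta_n$ converges weakly in the uniform
norm to a continuous centred Gaussian process $G$ with
\[
\Cov\big(G(s),G(t)\big)=\frac{\E_Q\big[w\,(\one\{F(V)\le s\}-s)(\one\{F(V)\le t\}-t)\big]}{\E_Pw}.
\]
Let $\xi_k:=-G(t_k)/t_k$. The vector $\xi$ is non-degenerate, because $w>0$ and the functions $\one\{F(V)\le t_k\}-t_k$ are linearly
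independent. Expanding the product gives, for $k\le l$,
\[
\E_Pw\cdot\Cov(\xi_k,\xi_l)=\Big(\frac1{t_l}-1\Big)\bar w(t_k)-\bar w(t_l)+\bar w(1).
\]
Therefore
\begin{equation}\label{eq:cov}
\Cov(\xi_k-\xi_{k'},\xi_l)=\Big(\frac1{t_l}-1\Big)\frac{\bar w(t_k)-\bar w(t_{k'})}{\E_Pw}\qquad\text{for }k,k'\le l.
\end{equation}

Let $F_D(t)$ be the probability, given $D$, that an oracle p-value is at most $t$. Put $\xi_{n,k}:=\sqrt n\,(F_D(t_k)/t_k-1)$. The number
$F_D(t)$ lies between the Lebesgue measures of the two sets $\{u\in[0,1]:\hat F(u)\le t\mp\delta_n\}$. So
$\sqrt n\,|F_D(t)-t|\le\|\Delta_n\|_\infty+o(1)$, and the $\xi_{n,k}$ are bounded in $L^2$. Membership of those sets is in doubt only for
$u$ within $O_P(n^{-1/2})$ of $t$. There $\Delta_n(u)=\Delta_n(t)+o_P(1)$ uniformly, since $G$ is continuous. Hence
$\xi_{n,k}=-\Delta_n(t_k)/t_k+o_P(1)$.

\emph{Step 2 (conditioning on the other units).} Let $O$ be the data of units $2,\dots,m$. For a fixed value $o$ of $O$, put
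$\Lambda_n(o):=\E[\xi_{n,R_1}\mid O=o]$. These numbers are bounded uniformly in $n$ and $o$. By Lemma~\ref{lem:loo}, and since the test
units are i.i.d.\ given $D$,
\begin{equation}\label{eq:lambda}
\sqrt n\,(\FDR/q-1)\le\E\,\Lambda_n(O).
\end{equation}
Let $u_2\le\dots\le u_m$ be the sorted values of $F(\hat V_2),\dots,F(\hat V_m)$. An index $l\ge2$ is feasible if and only if the
$(l-1)$-th smallest of the other p-values is at most $t_l$. That p-value is within $\delta_n$ of $\hat F(u_l)$.

Consider values $o_n$ along which $\sqrt n\,(u_l/t_l-1)\to\beta_l\in[-\infty,\infty]$ for every $l$. By Step 1, and because
$\PP(\xi_l=\beta_l)=0$, the pair $((\xi_{n,k})_k,R_1)$ converges in law to $(\xi,R^*)$, where
\[
R^*:=\max\big(\{1\}\cup\{l\ge2:\xi_l\ge\beta_l\}\big).
\]
Uniform integrability and $\E\xi_1=0$ give
\begin{equation}\label{eq:limit}
\Lambda_n(o_n)\to\E\,\xi_{R^*}=\sum_{k=2}^m\E\big[(\xi_k-\xi_{k-1})\one\{R^*\ge k\}\big].
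\end{equation}

\emph{Step 3 (part (i)).} Fix $k\ge2$ and put $Z:=\xi_k-\xi_{k-1}$. By \eqref{eq:cov}, for $l\ge k$ we can write
$\xi_l=\theta_lZ+\xi_l'$ with $\theta_l\le0$ and $(\xi_l')_{l\ge k}$ independent of $Z$. The indicator $\one\{R^*\ge k\}$ is a
non-decreasing function of $(\xi_l)_{l\ge k}$. Given $\xi'$, it is therefore a non-increasing function of the centred variable $Z$, and
so $\E[Z\one\{R^*\ge k\}]\le0$. Thus every limit in \eqref{eq:limit} is non-positive. Every sequence $o_n$ has a subsequence of the kind
considered in Step 2, so $\limsup_n\sup_o\Lambda_n(o)\le0$. With \eqref{eq:lambda}, this proves (i).

\emph{Step 4 (part (ii): the limit).} Let $\zeta:=s(1-q)/q$, which lies in $(0,1-q)$. Take $m$ so large that $q+m^{-2}<1-\zeta$. Since the
score is regular, we can choose $c=c(X,Y)$ as follows:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item if $F(V)\le q+m^{-2}$, then $c=Y$, and the unit is null;
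\item if $q+m^{-2}<F(V)\le1-\zeta$, then $F(\hat V)=q$, and the unit is non-null;
\item if $F(V)>1-\zeta$, then $F(\hat V)=q/(2m)$, and the unit is non-null.
\end{itemize}
Null units report their oracle p-values. Non-null units have oracle p-values above $q$, unless $\hat F(q+m^{-2})\le q+\delta_n$. That
event has probability $O(1/n)$ by Chebyshev's inequality. So the two sides of \eqref{eq:lambda} differ by $o(1)$.

The law of $O$ does not depend on $n$. For almost every $O$ we have $u_l\ne t_l$, and so $\beta_l=\pm\infty$, for all $l<m$. Let
$R^0:=\max(\{1\}\cup\{2\le l<m:u_l<t_l\})$. If $u_m\ne q$, then $R^*$ is determined by $O$, and the limit \eqref{eq:limit} is $0$. If
$u_m=q$, then $R^*=m$ when $\xi_m\ge0$, and $R^*=R^0$ otherwise. The limit is then
\[
\E\big[(\xi_m-\xi_{R^0})\one\{\xi_m\ge0\}\big]=\frac{\Cov(\xi_m-\xi_{R^0},\xi_m)}{\sqrt{2\pi\Var\,\xi_m}},
\]
with $R^0$ held fixed. By \eqref{eq:cov} and dominated convergence,
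\begin{equation}\label{eq:c0}
\sqrt n\,(\FDR-q)\to\frac{1-q}{\E_Pw\,\sqrt{2\pi\Var\,\xi_m}}\;\E\big[\big(\bar w(q)-\bar w(t_{R^0})\big)\one\{u_m=q\}\big].
\end{equation}

\emph{Step 5 (part (ii): the sign).} We show that the last expectation is positive for large $m$. We have $u_m=q$ if none of the other
units has $F(V)\in(q,q+m^{-2}]$ and at least one is in the second group. So $\PP(u_m=q)\to1$ as $m\to\infty$.

For $2\le l<m$, we have $u_l<t_l$ if and only if at least $l-1$ of the other units have $F(V)<t_l$ or $F(V)>1-\zeta$. By the
Glivenko--Cantelli theorem, their number is $m(t_l+\zeta+o_P(1))$ uniformly in $l$. Also
\[
t_l+\zeta-\frac lm=(s-t_l)\,\frac{1-q}q .
\]
Hence $t_{R^0}\to s$ in probability. As $\bar w$ is bounded and continuous, the expectation in \eqref{eq:c0} tends to
$\bar w(q)-\bar w(s)>0$. Fixing a large enough $m$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
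Assume (a). Each non-trivial event $\{\psi(\phi)>a'\}$ has the form $\{\phi>a\}$ or $\{\phi\ge a\}$, and the second form is a monotone limit
of the first. So every shift in the family is aligned. Theorems~\ref{thm:exact} and~\ref{thm:linear} give (b) and (d), and (b) implies (c).

Suppose (a) fails at $a$, and take $w=1+(B-1)\one\{\phi>a\}$. Then
\[
\bar w(F(v))=1+(B-1)\,Q(\phi>a\mid V\le v),
\]
so $\bar w(s)<\bar w(q)$ for some $0<s<q\le1$. By continuity we may take $q<1$. Theorem~\ref{thm:first}(ii) then contradicts (c) and (d).
For a single shift with weights in $\{1,B\}$, apply the same argument with $\phi=w$. The shift constructed when alignment fails is then $w$
itself.
\end{proof}

\section{Proofs for arbitrary shifts}\label{app:all}

In both proofs we fix $j$ and condition on the other test units and on the multiset of the calibration points and test point $j$. We index
the elements of the multiset by $i$. Let $\Sigma$ be their total weight, and $\sigma(v)$ the weight of those with score at most $v$. By
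Lemma~\ref{lem:we}, the test point is element $i$ with probability $w_i/\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:area}]
The conditioning fixes $\hat B$. Put $d_*:=(\gamma-1)\hat B$ and $d_i:=b-w_i$, so that $d_*\le d_i\le\gamma\hat B$. For $d\ge0$ and
$s\in\R$ define
\[
r_d(s):=\frac{s+d}{\Sigma+d},\qquad N(s):=1+\#\{\ell\ne j:\sigma(\hat V_\ell)\le s\},\qquad \lambda_d(s):=\frac{m\,r_d(s)}{N(s)} .
\]

\emph{Step 1 (the cutoff on the weight scale).} Let $R$ be the largest feasible index when each other unit is given the value
$r_d(\sigma(\hat V_\ell))$, and put $s_d(q):=r_d^{-1}(qR/m)$. If $\lambda_d(s)\le q$, then $N(s)$ is feasible, so $N(s)\le R$ and
$s\le s_d(q)$. Feasibility of $R$ gives $N(s_d(q))\ge R$, and hence $\lambda_d(s_d(q))\le q$. Combining the two facts,
\begin{equation}\label{eq:cutoff}
N(s_d(q))=R,\qquad\lambda_d(s_d(q))=q,\qquad\lambda_d(s)>q\ \text{ for all }s>s_d(q).
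\end{equation}

Suppose the test point is element $i$. Its padded oracle p-value is $p^\circ:=r_{d_i}(\sigma(V_i))$. A unit with $\hat V_\ell\ge V_i$ has
padded p-value exactly $r_{d_i}(\sigma(\hat V_\ell))$. For a unit with $\hat V_\ell<V_i$, both its padded p-value and
$r_{d_i}(\sigma(\hat V_\ell))$ are at most $p^\circ$. So the indices $k$ with $t_k\ge p^\circ$ that are feasible are the same for the true
p-values and for these substitutes. By Lemma~\ref{lem:loo}, unit $j$ contributes at most
\[
C_i(q):=\frac{\one\{\sigma(V_i)\le s_{d_i}(q)\}}{N(s_{d_i}(q))}
\]
to the false discovery proportion at level $q$.

\emph{Step 2 (from levels to cutoffs).} Let
\[
\mathcal M_d:=\{s>0:\ \lambda_d(s)\le\alpha\text{ and }\lambda_d(s')>\lambda_d(s)\text{ for all }s'>s\}.
\]
By \eqref{eq:cutoff}, $\lambda_d$ maps $\mathcal M_d$ bijectively onto $\{q\in(0,\alpha]:s_d(q)>0\}$, with inverse $s_d$. It is affine, with
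slope $m/((\Sigma+d)N(s))$, on each of the finitely many intervals where $N$ is constant. Since $\sigma(V_i)>0$, substituting
$q=\lambda_{d_i}(s)$ gives
\begin{equation}\label{eq:sub1}
\int_0^\alpha C_i(q)\,q^{\gamma-1}dq=\int_{\mathcal M_{d_i}}\one\{\sigma(V_i)\le s\}\,
\frac{(s+d_i)^{\gamma-1}}{(\Sigma+d_i)^{\gamma}}\,\frac{m^\gamma}{N(s)^{\gamma+1}}\,ds .
\end{equation}
Substituting $q=\lambda_{d_*}(s)$ in the same way gives
\begin{equation}\label{eq:sub2}
\frac1m\int_0^\alpha q^\gamma dq\ \ge\ \int_{\mathcal M_{d_*}}\frac{(s+d_*)^{\gamma}}{(\Sigma+d_*)^{\gamma+1}}\,\frac{m^\gamma}{N(s)^{\gamma+1}}\,ds .
\end{equation}

\emph{Step 3 (the sets are nested).} Let $d\ge d_*$ and $s\in\mathcal M_d$. Then $r_d(s)\le\alpha N(s)/m\le1$, so $s\le\Sigma$. It follows that
$r_{d_*}(s)\le r_d(s)$, and so $\lambda_{d_*}(s)\le\alpha$. For $s'>s$,
\[
\frac{\lambda_{d_*}(s')}{\lambda_{d_*}(s)}=\frac{s'+d_*}{s+d_*}\cdot\frac{N(s)}{N(s')}\ge\frac{s'+d}{s+d}\cdot\frac{N(s)}{N(s')}>1 .
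\]
Hence $\mathcal M_d\subset\mathcal M_{d_*}\subset(0,\Sigma]$.

\emph{Step 4 (the integrands).} The function $\chi(s):=s(s+d_i)^{\gamma-1}/(s+d_*)^\gamma$ is non-decreasing on $(0,\infty)$. Indeed, by the
convexity of $x\mapsto1/x$ and the bound $(\gamma-1)d_i/\gamma\le d_*$,
\[
\frac1s+\frac{\gamma-1}{s+d_i}\ge\frac{\gamma}{s+(\gamma-1)d_i/\gamma}\ge\frac\gamma{s+d_*},
\]
which says that $(\log\chi)'\ge0$. For $0<s\le\Sigma$, the inequalities $\chi(s)\le\chi(\Sigma)$ and $d_i\ge d_*$ give
\begin{equation}\label{eq:integrand}
\frac{(s+d_i)^{\gamma-1}}{(\Sigma+d_i)^\gamma}\le\frac\Sigma s\cdot\frac{(s+d_*)^\gamma}{(\Sigma+d_*)^{\gamma+1}} .
\end{equation}

\emph{Step 5 (averaging).} In \eqref{eq:sub1}, enlarge the domain to $\mathcal M_{d_*}$ and apply \eqref{eq:integrand}. Then multiply by
$w_i/\Sigma$ and sum over $i$. By the definition of $\sigma$ we have $\sum_iw_i\one\{\sigma(V_i)\le s\}\le s$, ties included. So the result is at
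most the right side of \eqref{eq:sub2}, and
\[
\sum_i\frac{w_i}\Sigma\int_0^\alpha C_i(q)\,q^{\gamma-1}dq\le\frac1m\int_0^\alpha q^\gamma dq .
\]
Taking expectations and summing over $j$ proves the inequality.

For the last claim take $\alpha=(1+1/\gamma)q$. The level $\alpha U^{1/\gamma}$ has density $\gamma x^{\gamma-1}/\alpha^\gamma$ on $(0,\alpha)$. So
the FDR is at most $\gamma\alpha/(\gamma+1)=q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:total}]
Let $\delta:=B/(n+1)$. For $\ell\ne j$, let $\bar p_\ell$ be the standard p-value of unit $\ell$ computed with all $n+1$ points as calibration
data. If the test point is element $i$, then, as in \citet[Appendix~E]{lim},
\[
p_\ell=\bar p_\ell+\frac{w_i}{\Sigma+w_{n+\ell}-w_i}\,(\bar p_\ell-\theta),
\]
where $\theta$ is $1$, $U_\ell$ or $0$ according as $V_i$ is below, equal to or above $\hat V_\ell$. The fraction is at most $\delta$. So
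$p_\ell\in[a_\ell,a_\ell+\delta]$, where $a_\ell:=\bar p_\ell-\delta(1-\bar p_\ell)$ does not depend on $i$. Let $R^+(q)$ and $R^-(q)$ be the
largest feasible indices for the vectors $(a_\ell)$ and $(a_\ell+\delta)$. Then $1\le R^-\le R_j\le R^+$.

If a null unit $j$ is rejected and $p_j^*\in(t_{k-1},t_k]$, with $t_0:=0$, then $k\le R^+$ and $R_j\ge\max(k,R^-)$. Since $p_j^*$ is conditionally
uniform, the conditional expected contribution of unit $j$ is at most
\[
\frac qm\sum_{k=1}^{R^+}\frac1{\max(k,R^-)}=\frac qm\Big(1+\sum_{k=2}^m\frac{\one\{R^-(q)<k\le R^+(q)\}}k\Big).
\]
All units contribute equally on average, so
\[
\Big(\frac{\FDR(q)}q-1\Big)^+\le\sum_{k=2}^m\frac{\PP\big(R^-(q)<k\le R^+(q)\big)}k .
\]
For $k\ge2$, we have $R^+(q)\ge k$ if and only if $q\ge\min_{l\ge k}m\,a_{(l-1)}/l$, where $a_{(1)}\le\dots\le a_{(m-1)}$ are the sorted values.
Adding $\delta$ to every $a_\ell$ raises this minimum by at most $m\delta/k$. So the set $\{q:R^-(q)<k\le R^+(q)\}$ has length at most
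$m\delta/k$. By Tonelli's theorem, the integral is at most $m\delta\sum_{k\ge2}k^{-2}=(\pi^2/6-1)\,m\delta$.
\end{proof}

\end{document}
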